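# Bayesian Survival Tree Ensembles Are Near-Minimax Under Every Noninformative Monitoring Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a conditional hazard on a bounded time interval when subjects are monitored on an arbitrary noninformative schedule, which may depend on the predictors. This covers right, left and interval censoring, current status data, delayed entry, and their mixtures. The hazard is assumed to be bounded away from zero and infinity, and to be built from Hölder functions of a fixed number of the $P$ predictors. The loss is the Hellinger distance between laws of the observed data.

We first determine the minimax risk, up to logarithmic factors, for every joint law of the predictors and the schedule. We then show that a single Modulated BART posterior, whose soft trees have one bandwidth per branch, contracts at this rate up to logarithmic factors and a term $\sqrt{\log P/n}$. This holds uniformly over all such laws and at every positive smoothness level. To this accuracy, the posterior matches an oracle who knows the monitoring mechanism, the design, the smoothness, the relevant predictors, and whether the hazards are proportional. We also show that the bandwidth prior used in earlier theory can miss the oracle rate by a power of $n$.

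## 1 Introduction

We consider the problem of estimating the hazard $h(t\mid x)$ of a survival time $T$ given predictors $x=(x_1,\ldots,x_P)$. What can be learned depends on how subjects are followed. Some are watched continuously until they drop out, some are seen at clinic visits, and some are examined once. The pattern usually varies with $x$. If monitoring is noninformative it drops out of the likelihood, so a Bayesian can use the same prior in all of these cases. Our question is whether one prior can be optimal in all of them.

Linero, Basak, Li and Sinha (2021) introduced Modulated BART (MBART), in which a tree ensemble thins a base hazard. For an $\alpha$-smooth hazard depending on $D$ coordinates, they obtained the contraction rate $n^{-\alpha/(2\alpha+D)}$ under complete follow-up, apart from logarithmic and variable selection terms. They carried this over to random right censoring by observing that discarding data cannot increase an $f$-divergence. That argument returns the same rate for every mechanism, so it cannot show that the posterior makes full use of the data it is given. For a Lipschitz hazard, one uniform predictor and one uniform inspection time, it gives $n^{-1/4}$. We will see that the minimax rate is $n^{-1/3}$, up to logarithms.

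We compare the posterior instead with the minimax risk of the mechanism that generated the data. In the setting described in the abstract, and made precise in Section 3, we prove the following.

(i) The minimax risk equals an explicit sum over a fixed spline dictionary, up to logarithmic factors and an additive $1/n$ (Theorem 1). No density, positivity or separation condition is placed on the predictors or the inspection times.

(ii) One MBART posterior attains this risk for every mechanism, up to logarithmic factors and the variable selection term (Theorem 2). The mechanism may change with $n$, and the smoothness may differ between coordinates.

(iii) When the truth has proportional hazards and low-order interactions, the same posterior matches the minimax risk of that submodel, in the same sense.

(iv) The conclusion of (ii) fails under the bandwidth prior of Linero et al. (2021) (Proposition 1).

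Two observations drive the proofs. First, suppose the hazard is expanded in time in *derivatives* of B-splines. Its integral between two visits then involves only a bounded number of coefficients at each resolution, wherever the visits fall. As a result, one dictionary nearly diagonalizes every monitoring scheme. Second, the nonlinear link of MBART destroys sparsity in this dictionary, but a fixed-point argument restores it.

### 1.1 Related Methods

The closest work is Linero et al. (2021), which builds on the soft trees of Linero and Yang (2018). Basak et al. (2022) developed the same type of model for interval-censored data. Jeong and Ročková (2023) proved anisotropic rates for BART with smoothness at most one. Chérief-Abdellatif and Näf (2026) obtained posterior rates of the complete-data type for data missing at random.

Rates under interval censoring have usually been derived one design at a time. See Groeneboom and Wellner (1992) and, for current status data with covariates, Plancade (2013) and Wu and Zhou (2026). In regression, adaptation to the design was studied by Yang and Dunson (2016) for manifolds and by Schmidt-Hieber and Zamolodtchikov (2024) for univariate Lipschitz functions. Juditsky and Nemirovski (2018) constructed near-minimax estimators for arbitrary linear operators in Gaussian noise, using knowledge of the operator. We know of no earlier theorem showing that a tree posterior is near-minimax for every censoring mechanism and design.

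Several of our tools are borrowed. The sum in Theorem 1 is an analogue of the ideal risk of Donoho and Johnstone (1994); see also Donoho et al. (1990). Near-diagonalization of integration underlies the wavelet–vaguelette method (Donoho, 1995), and Knapik and Salomond (2018) used differentiated B-splines in a prior for numerical differentiation. Our approximation by logistic gates combines a classical inversion formula (Hirschman and Widder, 1955) with geometric refinement in the manner of Newman (1964).

### 1.2 Outline of the Paper

Section 2 defines the data and the model. Section 3 states the results, and Section 4 evaluates the rate for three designs. Section 5 discusses limitations. The proofs of the theorems and of Proposition 1 are in the appendix.

## 2 Survival Tree Ensembles Under General Monitoring

### 2.1 Monitoring Schemes

A *schedule* $\Omega\subset[0,1]$ is a nonempty finite union of points and closed intervals. It is the set of times at which a subject's status is checked. Write $V=\min\Omega$ and $W=\max\Omega$, and call the components of $[V,W]\setminus\Omega$ the *gaps*. A *scheme* $G$ is any joint law of $(X,\Omega)$, where $X\in[0,1]^P$ and $P\ge2$.

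**Condition R (noninformative monitoring)** For $V\le t\le 1$,
$$\Pr(T>t\mid X,\Omega)=\exp\Big\{-\int_V^t h(s\mid X)\,ds\Big\}.$$

The outcome $O$ is $T$ if $T\in\Omega$, the gap containing $T$ if there is one, and $(W,\infty)$ if $T>W$. The data $\mathcal D_n$ are $n$ independent copies of $(X,\Omega,O)$.

Right censoring is the case $\Omega=[0,W]$, and current status data is $\Omega=\{0,W\}$. A finite $\Omega$ gives mixed-case interval censoring, and $V>0$ gives delayed entry. The likelihood depends only on $(X,V,O)$, so the rest of the schedule need not be recorded. The posterior does not involve $G$.

Let $p_h$ be the density of $O$ given $(X,\Omega)$. Our loss is
$$\mathcal H_G^2(h,h')=E_G\int(\sqrt{p_h}-\sqrt{p_{h'}})^2 .$$
Under right censoring this is the distance in Theorem 2 of Linero et al. (2021).

For a function $v(t,x)$, let $\bar v(t,X)$ equal $v(t,X)$ on $\Omega$, and equal the average of $v(\cdot,X)$ over the gap on each gap. Define
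$$\|v\|_G^2=E_G\int_V^W\bar v(t,X)^2\,dt .$$
By Jensen's inequality, $\|v\|_G^2\le E_G\int_0^1v(t,X)^2\,dt\le\|v\|_\infty^2$.

### 2.2 Modulated BART

We use MBART with an exponential base model,
$$h(t\mid x)=e^{r(x)}\,\Phi\{g(t,x)\}.\tag{1}$$
The functions $r$ and $g$ are sums of soft decision trees, and time is treated as coordinate $0$ of $z=(t,x)$. A branch with variable $v$, cutpoint $c$ and bandwidth $\tau$ gives weight $\operatorname{expit}\{(z_v-c)/\tau\}$ to one child and the remaining weight to the other. The weight of a leaf is the product of the weights on its path. A tree returns the weighted sum of its leaf values. If $g$ does not depend on $x$, then (1) is a proportional hazards model.

## 3 Theoretical Results

For $s>0$, let $m$ be the largest integer strictly below $s$. The $C^s[0,1]$ norm of $f$ is $\sum_{i\le m}\|f^{(i)}\|_\infty$ plus the $(s-m)$-Hölder constant of $f^{(m)}$.

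Fix $K\ge0$ and coordinate sets $\mathcal S_0,\ldots,\mathcal S_K$, where $\mathcal S_0$ contains time and the others do not. Fix exponents $\alpha_{kv}>0$ for $v\in\mathcal S_k$. Put $D=\max_k|\mathcal S_k|$ and $\alpha_*=\min\alpha_{kv}$. For a function $w$ of the coordinates in $\mathcal S_k$, let $\|w\|_{(k)}$ be the supremum of $\|w\|_\infty$ and of the $C^{\alpha_{kv}}$ norms of its restrictions to lines in direction $v$, over $v\in\mathcal S_k$.

**Condition H (on $h_0$)** For a fixed $R>0$, the true hazard lies in
$$\mathcal F=\big\{e^{r_1+\cdots+r_K}\Phi(g):\ \|g\|_{(0)}\le R,\ \|r_k\|_{(k)}\le R\text{ for }1\le k\le K\big\}.$$

Every positive Hölder hazard has this form for some $R$, with $K=1$ and $r_1$ constant. Taking $\mathcal S_0=\{0\}$ gives the nonparametric Cox model with an additive log relative risk.

**Condition P (on $\Pi$)** The ensembles $r$ and $g$ are independent, and each satisfies the following for some positive constants $c,C$.

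(P1) The number of trees $M\ge1$ satisfies $ce^{-Cm\log m}\le\Pi(M=m)\le Ce^{-cm}$.

(P2) Each branch has its own bandwidth. The bandwidths are iid, with a bounded density that is bounded away from zero on $(0,2]$.

(P3) Splitting variables are iid given a probability vector $s\sim\operatorname{Dirichlet}(a/P^\xi,\ldots,a/P^\xi)$, where $a>0$ and $\xi>1$. Each cutpoint is uniform on the range left by its ancestors.

(P4) Leaf values are iid with density at least $ce^{-C\mu^2}$, and $\Pi(|\mu|>u)\le Ce^{-u^c}$.

(P5) Tree shapes are iid with depth at most $d_0$, where $d_0\ge D$. Every such shape has positive probability.

**Condition L (on $\Phi$)** The link $\Phi:\mathbb R\to(0,1)$ is infinitely differentiable, $\Phi'>0$, and $(\log\Phi)'(u)\le C(1+|u|)$.

Exponential bandwidths, Gaussian leaves, and the probit and logistic links are all allowed. The main departure from the prior analyzed by Linero et al. (2021) is (P2). We also put a prior on the base model, which their theory holds fixed.

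Write $L=\log n$, and take $n$ sufficiently large throughout. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the prior constants, $\Phi$, $R$, $K$, $D$ and the exponents. They never depend on $n$, $P$, $G$, $h_0$, or which predictors make up the $\mathcal S_k$.

### 3.1 The Minimax Risk

The oracle risk is
$$\rho_n^2(G)=\inf_{\hat h}\sup_{h\in\mathcal F}E_h\,\mathcal H_G^2(\hat h,h),$$
where the estimator $\hat h$ may use both $G$ and $\mathcal F$.

Let $B$ be the cardinal B-spline with support $[0,q]$, for an integer order $q\ge3+\max\alpha_{kv}$. A *level* of component $k$ is a vector $j=(j_v)_{v\in\mathcal S_k}$ of nonnegative integers. Its *atoms* and their *amplitudes* are
$$b(z)=\prod_{v\in\mathcal S_k}B_v(2^{j_v}z_v-l_v),\quad -q<l_v<2^{j_v},\qquad a_b=\min_{v\in\mathcal S_k}2^{-\alpha_{kv}j_v}.$$
Here the $l_v$ are integers, $B_0=B'$, and $B_v=B$ for $v\ge1$. If $\mathcal S_k$ is empty, the only atom is $b=1$, with $a_b=1$.

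Let $\mathcal B_k$ consist of the atoms with all $j_v\le J=\lceil\alpha_*^{-1}\log_2n\rceil$, and define
$$\mathcal I_n(G)=\sum_{k=0}^K\sum_{b\in\mathcal B_k}\min\{n^{-1},\,a_b^2\|b\|_G^2\}.\tag{2}$$

**Theorem 1.** *Suppose that Conditions R, H and L hold. Then, for every scheme $G$,*
$$L^{-D}\,\mathcal I_n(G)\ \lesssim\ \rho_n^2(G)\ \lesssim\ L^{D}\,\mathcal I_n(G)+n^{-1}.$$

### 3.2 Posterior Contraction

**Theorem 2.** *Suppose that Conditions R, H, L and P hold. There is a constant $\kappa$ such that, with*
$$\epsilon_n(G)=L^\kappa\big\{\rho_n(G)+\sqrt{\log P/n}\big\},$$
*we have*
$$\sup_{P\ge2}\ \sup_G\ \sup_{h_0\in\mathcal F}\ E_{h_0}\Pi\{\mathcal H_G(h_0,h)>\epsilon_n(G)\mid\mathcal D_n\}\longrightarrow0 .$$
*If $K=0$, the same holds for the model with $r\equiv0$.*

**Remark 1.** The prior depends on $\mathcal F$ only through the requirement $d_0\ge D$, so Theorem 2 applies to every such class containing $h_0$. In particular, when proportional hazards holds, fitting the larger model (1) costs at most the logarithmic factors and the selection term.

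**Remark 2.** The distance $\mathcal H_G$ weakens as monitoring becomes sparser, which is why the optimal rate can improve. It still controls the survival function at the monitored times. If $V=0$ and $t\in\Omega$, then $O$ determines whether $T>t$. Since Hellinger distance dominates total variation,
$$E_G\max_{t\in\Omega}\{S(t\mid X)-S_0(t\mid X)\}^2\le\mathcal H_G^2(h_0,h).$$

Linero et al. (2021) use a common bandwidth $\tau$ with
$$\Pi(\tau^{-1}\ge u)\le Ce^{-u^c}\quad\text{for large }u.\tag{3}$$
Theorem 2 is false for that choice.

**Proposition 1.** *Take $P=2$, $K=0$ and $\mathcal S_0=\{0,1\}$, with both exponents equal to $\alpha<1$. Let $r\equiv0$, and suppose that Conditions R, L and P hold with (P2) replaced by (3). There are a fixed scheme $G$, a constant $\eta>0$ and hazards $h_n\in\mathcal F$ such that $\rho_n^2(G)\lesssim L^5/n$, while*
$$E_{h_n}\Pi\{\mathcal H_G(h_n,h)\le n^{-1/2+\eta}\mid\mathcal D_n\}\longrightarrow0 .$$

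## 4 Illustrations

Take $K=0$ and $\mathcal S_0=\{0,1,\ldots,d\}$ with $d\ge1$. Let the exponent be $\beta$ in time and $\alpha$ in each predictor. Suppose that $(X_1,\ldots,X_d)$ is uniform and independent of $\Omega$. We write $\approx$ for equality up to powers of $L$, and set
$$\gamma_1=\frac1\beta+\frac d\alpha,\qquad\gamma_2=\max\Big\{\frac d\alpha,\ \frac{1+\beta d/\alpha}{1+\beta}\Big\}.$$

**Corollary 1.** *In this setting, the rate $\rho_n$ appearing in Theorem 2 is as follows.*

*(a) Right censoring. If $\Omega=[0,W]$, where $W$ has a fixed law with $\Pr(W=1)>0$, then $\rho_n\approx n^{-1/(2+\gamma_1)}$.*

*(b) Current status. If $\Omega=\{0,W\}$ with $W$ uniform, then $\rho_n\approx n^{-1/(2+\gamma_2)}$.*

*(c) Regular visits. If $\Omega=\{0,1/m,\ldots,1\}$, where $m$ may depend on $n$, then*
$$\rho_n\approx\min\{n^{-1/(2+\gamma_1)},\,(m/n)^{\alpha/(2\alpha+d)}\}.$$

*Proof.* Let $w_{il}=\|B'(2^it-l)\|_G^2$. At predictor levels $(j_1,\ldots,j_d)$ there are $\asymp2^{\sum j_v}$ predictor factors, each with mean square $\asymp2^{-\sum j_v}$. Raising every $j_v$ to their maximum $j$ leaves the amplitude unchanged. Hence
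$$\mathcal I_n\approx\max_{i,j\le J}\sum_l\min\{2^{jd}/n,\ 4^{-\max(\beta i,\alpha j)}w_{il}\}.\tag{4}$$

In (a), $w_{il}\asymp2^{-i}$. The sum in (4) is therefore of order $\min(2^{i+jd}/n,4^{-u})$, with $u=\max(\beta i,\alpha j)$. We have $i+jd\le\gamma_1u$, with equality when $\beta i=\alpha j$. Balancing the two terms gives the rate.

In (b),
$$w_{il}=4^{-i}\int_0^1\{B(2^it-l)-B(-l)\}^2\,\frac{dt}{t}.$$
Thus $w_{il}\gtrsim8^{-i}$ for $0\le l<2^i$, and $\sum_lw_{il}\lesssim(1+i)4^{-i}$. The sum in (4) is $\approx\min(2^{i+jd}/n,4^{-u})$, now with $u=i+\max(\beta i,\alpha j)$. The maximum of $(i+jd)/u$ is $\gamma_2$, attained on the ray $i=0$ or on the ray $\beta i=\alpha j$. We balance as before.

In (c), $\sum_lw_{il}\lesssim1$, and at most $C\min(2^i,m)$ of the $w_{il}$ are nonzero. This gives both upper bounds. Conversely, $w_{00}\ge B(1)^2$, and $w_{il}\asymp2^{-i}$ when $2^i\le m/C$ because $B'$ is Lipschitz. Taking $2^i\asymp\min\{m,n^{1/(\beta(2+\gamma_1))}\}$ and optimizing over $j$ gives the lower bound. Theorem 1 completes each case. □

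Part (a) with $\beta=\alpha$ recovers the exponent of Linero et al. (2021). Part (b) has an elbow at $\alpha=d$. For $\alpha\le d$ the rate is that of regression on the predictors alone, however small $\beta$ is. By Remark 2, this rate also bounds the $L^2$ error of the survival function. Part (c) identifies the number of visits beyond which the rate is that of continuous follow-up.

## 5 Discussion

For the classes studied here, a tree ensemble need not be tuned to the monitoring scheme. A prior that lets each split choose its own scale is near-minimax for all schemes at once.

We have not optimized the logarithmic factors, and $D$ and $K$ are fixed. The theorems concern the exact posterior and say nothing about the mixing of a sampler. They also do not give rates for the hazard inside gaps, where it need not be identified.

Time-varying predictors are a natural next case. The likelihood then integrates the hazard along curves in $(t,x)$, and the locality behind Lemma 3 below is lost.

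## A Auxiliary Results

We use two standard inequalities:
$$\|uw\|_{(k)}\lesssim\|u\|_\infty\|w\|_{(k)}+\|u\|_{(k)}\|w\|_\infty,\qquad\|\Psi(w)\|_{(k)}\lesssim1+\|w\|_{(k)}.\tag{5}$$
In the second, $\Psi$ is smooth on a neighborhood of a fixed compact interval containing the range of $w$. Both follow by applying the univariate product, composition and interpolation inequalities on each line (Hörmander, 1976, Appendix A).

**Lemma 1.** *Let $h$ and $h'$ take values in a fixed compact subset of $(0,\infty)$, and let $\ell=\log(p_h/p_{h'})$. Then*
$$E_h\ell\ \lesssim\ E_h\ell^2\ \asymp\ \mathcal H_G^2(h,h')\ \asymp\ \|h-h'\|_G^2 .$$

*Proof.* Condition on $(X,\Omega)$ and put $v=h-h'$. For $t\in[V,W]$, let $t_-$ be the last point of $\Omega$ not exceeding $t$. When $T=t$, the mean value theorem gives
$$\ell=\ell(t)=\omega(t)\bar v(t)-\int_V^{t_-}\bar v .$$
Here $\omega(t)=1/y$ on $\Omega$, and $\omega(t)=\Delta/(e^{\Delta y}-1)$ on a gap of length $\Delta$, for some $y$ between $\bar h(t)$ and $\bar h'(t)$. In both cases $\omega\asymp1$. When $T>W$, we have $\ell=-\int_V^W\bar v$.

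The density of $T$ on $[V,W]$ is $\asymp1$, so Cauchy–Schwarz gives $E_h\ell^2\lesssim\int\bar v^2$. In the other direction,
$$|\bar v(t)|\lesssim|\ell(t)|+\int_V^t|\bar v|.$$
Grönwall's inequality yields $\int|\bar v|\lesssim\int|\ell|$. Substituting back gives $\int\bar v^2\lesssim\int\ell^2\lesssim E_h\ell^2$.

Finally, $\ell$ is bounded. Therefore $E_h(1-e^{-\ell/2})^2\asymp E_h\ell^2$, and $E_h\ell=E_h(e^{-\ell}-1+\ell)\lesssim E_h\ell^2$. Averaging over $G$ finishes the proof. □

**Lemma 2.** *For each component $k$ there are linear functionals $\theta_b$ with the following properties, where $[w]_{\mathcal A}=\sum_{b\in\mathcal A}\theta_b(w)\,b$.*

*(a) $|\theta_b(w)|\lesssim\min(\|w\|_\infty,\ a_b\|w\|_{(k)})$.*

*(b) For a sum over one level, $\|\sum u_bb\|_\infty\lesssim\max|u_b|$ and $\|\sum u_bb\|_{(k)}\lesssim\max|u_b|/a_b$.*

*(c) If $\mathcal A$ consists of all atoms with $\max_vj_v\le m$, then $\|w-[w]_{\mathcal A}\|_\infty\lesssim(m+1)^D2^{-\alpha_*m}\|w\|_{(k)}$.*

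*Proof.* Let $Q_j$ be a local quasi-interpolant projecting $C[0,1]$ onto the span of the $B(2^j\cdot-l)$ (DeVore and Lorentz, 1993, Chapter 5). These spans are nested, and the $Q_j$ are uniformly bounded. The coefficients of a spline are bounded by a constant times its supremum. Also, $\|f-Q_jf\|_\infty\lesssim2^{-js}\|f\|_{C^s}$ for $0<s\le q$.

Let $c_{jl}(f)$ be the coefficients of $(Q_j-Q_{j-1})f$, with $Q_{-1}=0$. Then
$$|c_{jl}(f)|\lesssim\min(\|f\|_\infty,\ 2^{-js}\|f\|_{C^s}),\tag{6}$$
and $f=\sum c_{jl}(f)B(2^j\cdot-l)$.

For the time coordinate, put $F(t)=\int_0^tf$ and $\tilde c_{jl}(f)=2^jc_{jl}(F)$. Applying (6) to $F$ with exponents $1$ and $s+1$ shows that $\tilde c_{jl}$ also satisfies (6), for $s\le q-1$. So, for Hölder $f$, the series $\sum\tilde c_{jl}(f)B'(2^j\cdot-l)$ converges uniformly. Its integral from $0$ to $t$ is $F(t)$, so its sum is $f$.

Let $\theta_b$ be the tensor product of these functionals. Each factor is integration against a measure of bounded variation, so the factors may be applied in any order. Applying the one for coordinate $v$ first, for each $v$ in turn, proves (a).

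At most $q^D$ atoms of a level are nonzero at any point. Both $B$ and $B'$ have $\lceil\alpha_{kv}\rceil$ bounded derivatives. Scaling then gives (b).

The univariate partial sum operator up to level $m$ has norm $\lesssim m+1$ and error $\lesssim2^{-sm}\|f\|_{C^s}$. Telescoping over coordinates gives (c). □

There are $\lesssim L^D$ levels in $\mathcal B_k$, and their amplitudes have a bounded sum. Hence, for every $\mathcal A\subset\mathcal B_k$,
$$\|[w]_{\mathcal A}\|_\infty\lesssim\min(L^D\|w\|_\infty,\ \|w\|_{(k)}),\qquad\|[w]_{\mathcal A}\|_{(k)}\lesssim L^D\|w\|_{(k)}.\tag{7}$$

Define
$$\mathcal A_k=\{b\in\mathcal B_k:a_b^2\|b\|_G^2\ge1/n\},\qquad e_n^2=L^D\mathcal I_n+1/n .$$
By (2), $\sum_k|\mathcal A_k|\le n\mathcal I_n$. Also $\mathcal I_n\lesssim1$, since $\sum\|b\|_G^2\lesssim1$ over each level.

**Lemma 3.** *For every scheme $G$ and any sum over one level,*
$$\Big\|\sum u_bb\Big\|_G^2\le2q^D\sum u_b^2\|b\|_G^2 .\tag{8}$$
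*Consequently, $\|w-[w]_{\mathcal A_k}\|_G\lesssim e_n\|w\|_{(k)}$.*

*Proof.* The average of $B'(2^jt-l)$ over a gap $(s,s')$ is
$$\frac{B(2^js'-l)-B(2^js-l)}{2^j(s'-s)}.$$
This is nonzero for at most $2q$ values of $l$, whatever the length of the gap. So for each $(t,X,\Omega)$, at most $2q^D$ of the numbers $\bar b(t,X)$ are nonzero. Applying Cauchy–Schwarz pointwise and integrating gives (8).

Now apply (8) and Lemma 2(a) to the atoms of each level that lie outside $\mathcal A_k$. Summing over levels by Cauchy–Schwarz gives
$$\|[w]_{\mathcal B_k\setminus\mathcal A_k}\|_G^2\lesssim L^D\mathcal I_n\|w\|_{(k)}^2 .$$
By Lemma 2(c), $\|w-[w]_{\mathcal B_k}\|_\infty\lesssim L^Dn^{-1}\|w\|_{(k)}$. The two bounds together prove the claim. □

## B Proof of Theorem 1

**Upper bound.** A function of $x$ alone factors out of averages over gaps. So, for uniformly bounded $r$ and $r'$,
$$\|e^r\Phi(g)-e^{r'}\Phi(g')\|_G\lesssim\|\Phi(g)-\Phi(g')\|_G+\|r-r'\|_G.\tag{9}$$

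Partition $\mathcal F$ by rounding, to accuracy $n^{-2}$, the coefficients $\theta_b\{\Phi(g)\}$ for $b\in\mathcal A_0$ and $\theta_b(r_k)$ for $b\in\mathcal A_k$. These coefficients are bounded, so the logarithm of the number of cells is $\lesssim n\mathcal I_nL\le ne_n^2$. By (5), (9) and Lemmas 1 and 3, each cell has $\mathcal H_G$-diameter $\lesssim e_n$.

The Le Cam–Birgé theorem states that if a model has Hellinger $\epsilon$-entropy at most $n\epsilon^2$, and $n\epsilon^2\ge1$, then some estimator has squared Hellinger risk $O(\epsilon^2)$ (Birgé, 2006). Thus $\rho_n^2\lesssim e_n^2$.

**Lower bound.** Fix a component $k$ and one of its levels. For the atoms $b$ of this level, put
$$\zeta_b=c_0\min\{a_b,(n\|b\|_G^2)^{-1/2}\}\,b,\qquad v_u=\sum u_b\zeta_b,\qquad h_u=\Phi(0)+v_u,$$
where $|u_b|\le1$. By Lemma 2(b), $\|v_u\|_{(k)}\lesssim c_0$.

If $k=0$, take $g=\Phi^{-1}\{\Phi(0)+v_u\}$. If $k\ge1$, take $r_k=\log\{1+v_u/\Phi(0)\}$. Set the other components to zero. Each of these functions is $v_u$ times a smooth function of $v_u$. By (5), $h_u\in\mathcal F$ for a small constant $c_0$.

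The likelihood is smooth in $u$, with bounded scores. By Lemma 1 and (8), the Fisher information $I(u)$ of one observation satisfies
$$y^\top I(u)y\lesssim\Big\|\sum y_b\zeta_b\Big\|_G^2\lesssim|y|^2/n .$$
Give $u$ the prior density $\prod_b\cos^2(\pi u_b/2)$, whose information matrix is $\pi^2$ times the identity. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator $\hat u$ and every $y\ne0$,
$$E\{y^\top(\hat u-u)\}^2\ge\frac{|y|^4}{\pi^2|y|^2+nE\,y^\top I(u)y}\gtrsim|y|^2 .$$
So $E(\hat u-u)(\hat u-u)^\top$ dominates a constant multiple of the identity. Taking its trace against the Gram matrix of the $\zeta_b$, we obtain
$$E\|h_{\hat u}-h_u\|_G^2\gtrsim\sum\|\zeta_b\|_G^2=c_0^2\sum\min\{n^{-1},a_b^2\|b\|_G^2\}.$$

Given any estimator $\hat h$, let $\hat u$ minimize $\mathcal H_G(\hat h,h_u)$ over the cube. Then $\mathcal H_G(h_{\hat u},h_u)\le2\mathcal H_G(\hat h,h_u)$. By Lemma 1, $\rho_n^2$ is at least a constant times the contribution of this level to (2). There are $\lesssim L^D$ levels in all, which proves the bound. □

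## C Proof of Theorem 2

We may assume $\log P\le n$, since otherwise $\epsilon_n>\sqrt2$. For a large constant $C_1$, set
$$N=L^{C_1}(1+n\mathcal I_n)+C_1\log P .$$
With $\ell=\log(p_{h_0}/p_h)$, we verify three conditions.

(A1) **Prior mass:** $\Pi\{h:\max(E_{h_0}\ell,E_{h_0}\ell^2)\le N/n\}\ge e^{-N}$.

(A2) **Sieve mass:** some set $\mathcal G_n$ satisfies $\Pi(\mathcal G_n^c)\le e^{-4N}$.

(A3) **Sieve entropy:** $\mathcal G_n$ is covered by $e^{CNL}$ balls of $\mathcal H_G$-radius $1/n$.

Under (A1), the integrated likelihood ratio is at least $e^{-3N}$ with probability at least $1-1/N$ (Ghosal et al., 2000, Lemma 8.1). Combining this with (A2), (A3) and the tests in their Theorem 7.1 gives the nonasymptotic bound
$$E_{h_0}\Pi\{\mathcal H_G(h_0,h)>C\sqrt{NL/n}\mid\mathcal D_n\}\lesssim1/N .$$
Since $N\ge L$ and, by Theorem 1, $\mathcal I_n\lesssim L^D\rho_n^2$, this proves Theorem 2.

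### C.1 Sparse Approximation Through the Link

Lemma 3 approximates $\Phi(g_0)$ by a short sum, but the prior requires a short sum for $g$. Applying $\Phi^{-1}$ would create interactions between the retained atoms. Truncating $g_0$ itself does not suffice either, since $\Phi$ is not Lipschitz for $\|\cdot\|_G$. We instead arrange for the error after the link to be the discarded part of another Hölder function.

**Lemma 4.** *If $\|g_0\|_{(0)}\le R$, there is a function $\tilde g$ with $\|\tilde g\|_\infty\lesssim1$ and*
$$\|\Phi(\tilde g)-\Phi(g_0)\|_G\lesssim L^De_n .$$
*It is a linear combination, with bounded coefficients, of at most $L^C(1+n\mathcal I_n)$ functions of the form $b$ or $bb'$, where $b,b'\in\mathcal B_0$.*

*Proof.* Put $A=L^D$ and $\delta=A^{-3}$. By Lemma 2(c) and (5), there is a set $\mathcal C\subset\mathcal B_0$ of at most $L^C$ atoms such that
$$g_1=[g_0]_{\mathcal C},\qquad m=[1/\Phi'(g_0)]_{\mathcal C}$$
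are uniformly within $\delta$ of $g_0$ and $1/\Phi'(g_0)$ respectively. By (7), both have $(0)$-norm $\lesssim A$. So, for some constant $C_0$, the residual $w_0=\Phi(g_0)-\Phi(g_1)$ satisfies $\|w_0\|_\infty\le C_0\delta$ and $\|w_0\|_{(0)}\le C_0A$.

Let
$$\mathcal W=\{w:\|w\|_\infty\le2C_0\delta,\ \|w\|_{(0)}\le2C_0A\}.$$
This set is complete in the supremum norm, because Hölder balls are closed under uniform limits. For $w\in\mathcal W$, put $v=[w]_{\mathcal A_0}$. By (7), $\|v\|_\infty\lesssim A\delta$ and $\|v\|_{(0)}\lesssim A^2$. Define
$$\mathcal N(v)=\Phi(g_1+mv)-\Phi(g_1)-v=vU,\qquad U=m\int_0^1\Phi'(g_1+smv)\,ds-1 .$$
The choice of $m$ gives $\|U\|_\infty\lesssim A\delta$, and (5) gives $\|U\|_{(0)}\lesssim A^2$. Using (5) once more,
$$\|\mathcal N(v)\|_\infty\lesssim A^2\delta^2=\delta/A,\qquad\|\mathcal N(v)\|_{(0)}\lesssim A^3\delta=1 .$$
For large $n$, the map $w\mapsto w_0-\mathcal N([w]_{\mathcal A_0})$ therefore sends $\mathcal W$ into itself.

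The pointwise derivative of $\mathcal N$ is $m\Phi'(g_1+mv)-1=O(A\delta)$. By (7), the map has Lipschitz constant $O(A^2\delta)=O(1/A)$ in the supremum norm. It is a contraction, so it has a fixed point $w$.

Set $\tilde g=g_1+m[w]_{\mathcal A_0}$. Then
$$\Phi(g_0)-\Phi(\tilde g)=w_0-\mathcal N([w]_{\mathcal A_0})-[w]_{\mathcal A_0}=w-[w]_{\mathcal A_0}.$$
Lemma 3 bounds the $G$-norm of the right side by $CAe_n$. Expanding $\tilde g$ gives at most $|\mathcal C|(1+|\mathcal A_0|)$ terms, and Lemma 2(a) bounds their coefficients. □

### C.2 From Splines to Soft Trees

Let $\varphi_\tau(x)=\tau^{-1}\operatorname{expit}'(x/\tau)$ be the logistic density with scale $\tau$.

**Lemma 5.** *Let $p$ be a polynomial of degree at most $2q$ with $|p|\le1$ on $[0,1]$. There are $O(L^3)$ triples $(u_i,c_i,\tau_i)$, with $|u_i|\lesssim1$, $c_i\in[0,1]$ and $\tau_i\in[n^{-4},1]$, such that*
$$\Big\|p1_{[0,1]}-\sum_iu_i\varphi_{\tau_i}(\cdot-c_i)\Big\|_{L^1(\mathbb R)}\lesssim n^{-3}.$$

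*Proof.* Let $Z$ be the standard normal distribution function, extended to $\mathbb C$. Put $s_m=2^{-m}$, $\sigma_m=s_m/L$, and
$$\chi_m(z)=Z\{(z-s_m)/\sigma_m\}-Z\{(z-1+s_m)/\sigma_m\}.$$
Then $\chi_1=0$. For $m^*=\lceil3\log_2n\rceil$, the function $p\chi_{m^*}$ is within $O(n^{-3})$ of $p1_{[0,1]}$ in $L^1$. It therefore suffices to approximate $f=p(\chi_{m+1}-\chi_m)$ for each $m<m^*$.

Fix $m$, write $\tau=\sigma_m$, and let
$$\mathcal U=\{x:\ s_m/4\le\min(x,1-x)\le2s_m\}\subset[0,1].$$
For $|y|\le10$ we have $|Z(x+iy)-1_{\{x>0\}}|\lesssim e^{-x^2/2}$. Hence, for $|y|\le5\tau$,
$$|f(x+iy)|\lesssim\begin{cases}1,&x\in\mathcal U,\\(1+|x|)^{2q}e^{-\varrho(x)^2/(2\tau^2)},&x\notin\mathcal U.\end{cases}\tag{10}$$
Here $\varrho(x)$ is the distance from $x$ to $\{s_{m+1},s_m,1-s_m,1-s_{m+1}\}$. It is at least $L\tau/4$ off $\mathcal U$.

Define
$$f^\sharp(z)=\frac1{2\pi\tau}\int_{-\pi\tau}^{\pi\tau}f(z+iy)\,dy .$$
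This function is entire, is real on $\mathbb R$, and satisfies (10) for $|y|\le\tau$. Its Fourier transform is $\hat f(\omega)\sinh(\pi\tau\omega)/(\pi\tau\omega)$. Since $\hat\varphi_\tau(\omega)=\pi\tau\omega/\sinh(\pi\tau\omega)$, we have
$$f(x)=\int f^\sharp(c)\,\varphi_\tau(x-c)\,dc .$$

Replace this integral by its Riemann sum on the grid $(\tau/L)\mathbb Z$. The integrand is analytic for $|\Im c|\le\tau$. By Poisson summation and a shift of contour, the error is at most
$$\frac1{e^{2\pi L}-1}\sum_\pm\int|f^\sharp(c\pm i\tau)|\,|\varphi_\tau(x-c\mp i\tau)|\,dc .$$
The integral of this bound over $x$ is $O(n^{-2\pi})$.

By (10), the grid points outside $\mathcal U$ have total absolute weight $O(e^{-L^2/64})$, and we drop them. There remain $O(L^2)$ points, all in $[0,1]$ and with bounded weights. Summing over $m$ proves the lemma. □

Consider a univariate factor $f$ of $b$ or $bb'$. It is continuous and bounded. For some $j\le J$, it vanishes outside at most $q$ dyadic intervals of length $2^{-j}$. On each of these it is a polynomial of degree at most $2q$, with $|f'|\lesssim2^j$. Apply Lemma 5 to $f'$ on each interval, after rescaling, and integrate. This gives, uniformly on $[0,1]$,
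$$f(x)=f(0)+\sum_iu_i\operatorname{expit}\{(x-c_i)/\tau_i\}+O(n^{-3}).$$
The sum has $O(L^3)$ terms, with bounded $u_i$, $c_i\in[0,1]$ and $n^{-C}\le\tau_i\le1$.

Now multiply over coordinates. Each resulting term is a product of at most $D$ gates in distinct variables. It is therefore a soft tree of depth at most $D$ with one nonzero leaf. We conclude that every $b$ or $bb'$ is uniformly within $O(n^{-3})$ of a sum of $O(L^{3D})$ such trees, with bounded leaf values.

### C.3 Verification of (A1)

Write $h_0=e^{r_1+\cdots+r_K}\Phi(g_0)$. Take $\tilde g$ from Lemma 4, and put $\tilde r=\sum_{k\ge1}[r_k]_{\mathcal A_k}$, which is bounded by (7). Suppose that $(r,g)$ is uniformly within $2/n$ of $(\tilde r,\tilde g)$. Then (9) and Lemmas 1, 3 and 4 give
$$\max(E_{h_0}\ell,E_{h_0}\ell^2)\lesssim L^{2D}e_n^2 .$$
This is at most $N/n$ when $C_1$ is large.

By Section C.2, each of $\tilde r$ and $\tilde g$ is within $1/n$ of an ensemble of $M\le L^C(1+n\mathcal I_n)\le n^2$ trees. Changing every cutpoint, bandwidth and leaf by at most $n^{-C}$, for large enough $C$, changes this ensemble by at most $1/n$.

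No variable is repeated on a path, so the cutpoints have uniform priors on $[0,1]$. By Condition P, the number of trees, their shapes and these parameter ranges together contribute prior probability at least $e^{-CML}$.

It remains to account for the splitting variables. Suppose that the ensemble has $Q\le DM$ branches and uses $D'\le(K+1)D$ variables, with multiplicities $n_v\ge1$. Put $a_0=a/P^\xi$. The total Dirichlet mass is at most $2a$. Writing $(\cdot)_m$ for the rising factorial, the required assignment has probability at least
$$\frac{\prod_v(a_0)_{n_v}}{(2a)_Q}\ \ge\ \frac{a_0^{D'}\prod_v(n_v-1)!}{Q!\,\max(1,2a)^Q}\ \ge\ a_0^{D'}e^{-CQ}.$$
The last step uses $n_v\le2^{n_v}$ and $\prod_vn_v!/Q!\ge D'^{-Q}$.

Each ensemble therefore contributes probability at least $\exp(-CML-C\log P)$. This proves (A1) for large $C_1$.

### C.4 Verification of (A2) and (A3)

Note that $L\le N\le n^2$ and $\log P\le N$. For each ensemble, let $\nu$ be the number of distinct splitting variables. For each branch $i$, let $m_i=\lceil\log\max(1,\tau_i^{-1})\rceil$. Let $\mathcal G_n$ be the event that both ensembles satisfy
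$$M\le C_2N,\qquad\max|\mu|\le n^{C_3},\qquad\sum_im_i\le C_3N,\qquad\nu\log P\le C_3N .$$

By (P1), the first restriction fails with probability at most $e^{-5N}$ when $C_2$ is large. Given that it holds, there are at most $Q=2^{d_0}C_2N$ branches and at most $Q$ leaves. For large $C_3$, each of the other three restrictions then fails with probability at most $e^{-5N}$, for the following reasons.

- For the leaves, use (P4) and a union bound.
- For the bandwidths, (P2) gives $Ee^{m_i/2}<\infty$, and Chernoff's bound applies.
- For $\nu$, use the Pólya urn. Draw $m+1$ is a new variable with conditional probability at most $2aP^{1-\xi}/m$. Hence $E\,P^{(\xi-1)(\nu-1)}\le(eQ)^{2a}$, and Markov's inequality applies.

This proves (A2).

On $\mathcal G_n$, there are at most $e^{CN}$ choices of shapes and of the sequence $(m_i)$. Each ensemble has at most $(P+1)^\nu\nu^Q\le e^{CNL}$ assignments of variables for each $\nu$.

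Given $m_i$, a gate is $1$-Lipschitz in $\tau_i^{-1}\in(0,e^{m_i}]$ and $e^{m_i}$-Lipschitz in its cutpoint. So the possible gates have a uniform $\delta$-net of size $(3e^{m_i}/\delta)^2$. Take $\delta=n^{-C}$ and discretize the leaves to the same accuracy. The logarithm of the size of the resulting net for $(r,g)$ is $\lesssim NL+\sum_im_i\lesssim NL$.

On $\mathcal G_n$, $\|g\|_\infty$ is bounded by a power of $n$. By Condition L, the net approximates $\log h$ uniformly to within $1/n$ when $C$ is large. If $\|\log h-\log h'\|_\infty\le1/n$, the Kullback–Leibler divergence under complete follow-up on $[V,1]$ is
$$E_h\int_V^{\min(T,1)}\{h\log(h/h')-h+h'\}\,dt\ \le\ n^{-2}E_h\int_V^{\min(T,1)}h\,dt\ \le\ n^{-2}.$$
Coarsening cannot increase this divergence, so $\mathcal H_G(h,h')\le1/n$. This proves (A3).

When $K=0$ and $r\equiv0$, omit the ensemble $r$ throughout. □

## D Proof of Proposition 1

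Let $\Omega=\{0,1\}$ and $X_2=0$. Let $X_1$ equal $0$ with probability $1/2$, and otherwise equal $2^{-m}$ with probability proportional to $m^{-2}$, for $m\ge1$. At each of the $O(L^2)$ levels, only $O(L)$ atoms have $\|b\|_G\ne0$. So $\mathcal I_n\lesssim L^3/n$, and Theorem 1 gives $\rho_n^2\lesssim L^5/n$.

For a small $\eta>0$, choose $\delta=2^{-m}$ with $\delta^\alpha\asymp n^{-1/2+2\eta}$. Set
$$h_n=\Phi\{(R/2)\min(x_1,\delta)^\alpha\}\in\mathcal F .$$

The event that $g$ is a single root leaf of absolute value at most $1/n$ has prior probability $\gtrsim1/n$. By Lemma 1, (A1) therefore holds with $N\asymp n^{4\eta}$. It follows that any event of prior probability at most $e^{-4N}$ has expected posterior probability tending to zero.

By (P1), (P4) and (3), the posterior thus concentrates on ensembles for which $M$, $\tau^{-1}$ and $\max|\mu|$ are all at most $n^{C\eta}$, where $C$ does not depend on $\eta$. For these ensembles, Condition L shows that $\Phi(g)$ is Lipschitz in $x_1$ with constant $O(n^{C'\eta})$, where $C'$ is also free of $\eta$.

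The probabilities of failure by time $1$ at $x_1=0$ and $x_1=\delta$ then differ by $O(n^{C'\eta}\delta)$. Since $\alpha<1$, this is $o(\delta^\alpha)$ for small enough $\eta$. Under $h_n$, the two probabilities differ by an amount $\asymp\delta^\alpha$. So the fitted probability is in error by $\gtrsim\delta^\alpha$ at one of the two points. Each point has design mass $\gtrsim L^{-2}$, so
$$\mathcal H_G(h_n,h)\gtrsim\delta^\alpha/L .$$
For large $n$, this exceeds $n^{-1/2+\eta}$. □
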